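\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toD}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\stackrel{\mathcal{P}}{\longrightarrow}}

\title{An elementary proof of the limit law of $\lambda$-th power skewness and kurtosis for Laplace, Gaussian and exponential power samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
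\maketitle

\begin{abstract}
The fit of an exponential power distribution with exponent $\lambda\geq 1$ and unknown location and scale can be tested through the $\lambda$-th power skewness and kurtosis of the sample. Desgagn\'e, Lafaye de Micheaux and Ouimet showed that the two standardized statistics are asymptotically independent standard Gaussians under the null hypothesis. In the Laplace case, their proof relies on a uniform law of large numbers for singular summands that required a paper of its own. We give a short proof that is the same for every $\lambda\geq 1$. The estimated scale is removed by an algebraic identity, and the estimated location by monotonicity. The only tools are dominated convergence, Chebyshev's inequality, the central limit theorem and Slutsky's lemma. The argument also gives the limit under local alternatives, without contiguity.
\end{abstract}

\section{Introduction}\label{sec:intro}

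Symmetric data often have tails that a Gaussian model describes poorly. The exponential power distribution $\mathrm{EPD}_{\lambda}(\mu,\sigma)$ lets the user choose the rate of tail decay through an exponent $\lambda$, with $\lambda=1$ giving the Laplace law and $\lambda=2$ the Gaussian law. To check such a choice, \citet{DLO} built score tests from two statistics, the $\lambda$-th power skewness and kurtosis, extending the normality test of \citet{DL}. The main theoretical result behind these tests, their Theorem~3.3, gives the joint null limit of the two statistics when $\mu$ and $\sigma$ are estimated by maximum likelihood.

The original proof expands the statistics in $(\mu,\sigma)$. It uses the strong consistency of the estimators, their asymptotic linearity \citep[Theorem~5.23]{vdV}, and a uniform law of large numbers for the derivatives of the summands. When $\lambda=1$, one derivative has a logarithmic singularity, which is handled with the uniform $L^1$ law of \citet{LO} and the exact density of the scale estimator. \citet{DGO} later placed the result in a general theory of $U$-statistics with estimated parameters. That theory assumes an asymptotically linear estimator and a kernel with dominated derivatives, and the second assumption excludes the Laplace case; see their Remark~4. One could also turn to the substitution theorems of \citet{Randles} or to empirical processes \citep[Lemma~19.24]{vdV}. The delicate step then lies inside the quoted theorem, and the location estimator needs a separate analysis, such as that of \citet[Section~3C]{HP}.

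This paper gives a self-contained proof that uses none of these results. It rests on three observations. First, the scale estimator factors out of both statistics exactly, so only a random shift has to be controlled. Second, the likelihood equation allows any multiple of the location score to be subtracted from a summand. Every summand can thus be made orthogonal to that score, and no expansion of the location estimator is needed. Third, all the summands are linear combinations of monotone functions, for which a random shift can be bracketed by finitely many deterministic ones. The effect of a deterministic shift is found by differentiating the density instead of the summand, so the logarithmic singularity never appears.

The devices involved are classical. Orthogonalizing against nuisance scores is the idea of the $C(\alpha)$ tests of \citet{Neyman}; see also \citet{Pierce}. Locating the root of a monotone estimating equation from its values at fixed points is as in \citet{Huber}. Passing from fixed to random shifts by monotonicity is the method of \citet{Jureckova} for rank statistics, of \citet{Ghosh} for quantiles and of \citet{Bickel} for $M$-estimators. Proposition~\ref{prop:shift} below is a simple instance of that method, proved here in full. In a similar spirit, \citet{Segers} treats the mean absolute deviation without empirical processes. Our contribution is the reduction of the whole theorem, Laplace case included, to this one elementary step.

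Section~\ref{sec:prelim} sets up the model and the notation. Section~\ref{sec:results} states the limit laws under the null hypothesis and under local alternatives, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background and preliminaries}\label{sec:prelim}

\subsection{Exponential and asymmetric power distributions}

The exponent $\lambda\geq 1$ is fixed throughout, and $\sign(0):=0$.

\begin{definition}
We write $X\sim\mathrm{EPD}_{\lambda}(\mu,\sigma)$, where $\mu\in\R$ and $\sigma>0$, if $(X-\mu)/\sigma$ has density
\[
 g(y):=\frac{\exp(-|y|^{\lambda}/\lambda)}{2\lambda^{1/\lambda}\,\Gamma(1+1/\lambda)},\qquad y\in\R.
\]
\end{definition}

The alternatives come from the asymmetric power family of \citet{Komunjer}, with the scaling of \citet{DLO}. They play no part in the proof of the main theorem.

\begin{definition}
For $\theta=(\theta_1,\theta_2)\in(0,1)\times(0,\infty)$, let
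\[
 d_{\theta}:=\frac{2\theta_1^{\theta_2}(1-\theta_1)^{\theta_2}}{\theta_1^{\theta_2}+(1-\theta_1)^{\theta_2}},
 \qquad
 \rho_{\theta}:=\frac{\theta_1^{\theta_2}-(1-\theta_1)^{\theta_2}}{\theta_1^{\theta_2}+(1-\theta_1)^{\theta_2}}.
\]
We write $X\sim\mathrm{APD}_{\lambda}(\theta,\mu,\sigma)$ if $(X-\mu)/\sigma$ has density
\begin{equation}\label{eq:APD}
 f_{\theta}(y):=\frac{(d_{\theta}/\lambda)^{1/\theta_2}}{\Gamma(1+1/\theta_2)}
 \exp\Big(-\frac{1+\rho_{\theta}\sign(y)}{\lambda}\,|y|^{\theta_2}\Big),\qquad y\in\R.
\end{equation}
At $\theta_0:=(1/2,\lambda)$, this density equals $g$.
\end{definition}

\subsection{The hypotheses}

The observations $X_1,\dots,X_n$, $n\geq 2$, are i.i.d., and $\mu$ and $\sigma$ are unknown. The null hypothesis and the local alternatives in a fixed direction $\delta=(\delta_1,\delta_2)\in\R^2$ are
\[
 H_0: X_i\sim\mathrm{EPD}_{\lambda}(\mu,\sigma),
 \qquad
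 H_{1,n}: X_i\sim\mathrm{APD}_{\lambda}(\theta^{(n)},\mu,\sigma),\ \text{ where } \sqrt{n}\,(\theta^{(n)}-\theta_0)\to\delta.
\]

\subsection{Estimators, statistics and notation}

Define
\[
 p(y):=|y|^{\lambda},\qquad s(y):=|y|^{\lambda}\sign(y),\qquad w(y):=|y|^{\lambda-1}\sign(y),
\]
with $w(0):=0$. Away from the origin, $w=-g'/g$ is the location score. For a function $h$ and a shift $t\in\R$, let
\[
 M_n(h,t):=\frac1n\sum_{i=1}^n h(X_i-t).
\]
The maximum likelihood estimator $\hat\mu$ under $H_0$ is the sample median when $\lambda=1$ (the midpoint of the two central observations for even $n$), and the unique zero of $M_n(w,\cdot)$ when $\lambda>1$. That of $\sigma$ is $\hat\sigma:=M_n(p,\hat\mu)^{1/\lambda}$. Ties have probability zero, so for every $\lambda\geq1$ we have, almost surely, $\hat\sigma>0$ and
\begin{equation}\label{eq:likelihood}
 M_n(w,\hat\mu)=0.
\end{equation}

\begin{definition}[\citealp{DLO}]\label{def:SK}
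With $Y_i:=(X_i-\hat\mu)/\hat\sigma$ and $0\log 0:=0$, the $\lambda$-th power skewness and kurtosis are
\[
 S_{\lambda}:=\frac1n\sum_{i=1}^n|Y_i|^{\lambda}\sign(Y_i),
 \qquad
 K_{\lambda}:=\frac1n\sum_{i=1}^n|Y_i|^{\lambda}\log|Y_i|.
\]
\end{definition}

\noindent\textbf{Notation.} We put $\ip{h}{k}:=\int_{\R}h(y)k(y)g(y)\,dy$, and orthogonality refers to this inner product. The arrows $\toD$ and $\toP$ denote convergence in distribution and in probability as $n\to\infty$. The digamma and trigamma functions $\psi:=(\log\Gamma)'$ and $\psi_1:=\psi'$ satisfy
\begin{equation}\label{eq:recurrence}
 \psi(z+1)=\psi(z)+1/z,\qquad \psi_1(z+1)=\psi_1(z)-1/z^2,\qquad z>0.
\end{equation}

\section{Limit laws of the test statistics}\label{sec:results}

\subsection{Asymptotic distribution under the null hypothesis}

\begin{definition}
Let $\nu:=\log\lambda+\psi(1+1/\lambda)=\lambda+\log\lambda+\psi(1/\lambda)$ and
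\[
 V_S:=1+\lambda-\frac{\lambda^2}{\Gamma(2-1/\lambda)\Gamma(1/\lambda)},
 \qquad
 V_K:=\frac{(1+1/\lambda)\psi_1(1+1/\lambda)-1}{\lambda}.
\]
The standardized statistics are
\[
 Z^*(S_{\lambda}):=\frac{\sqrt{n}\,S_{\lambda}}{V_S^{1/2}},
 \qquad
 Z^*(K_{\lambda}):=\frac{\sqrt{n}\,(K_{\lambda}-\nu/\lambda)}{V_K^{1/2}}.
\]
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.3]{DLO}}]\label{thm:null}
For every $\lambda\geq1$, under $H_0$,
\[
 \big(Z^*(S_{\lambda}),Z^*(K_{\lambda})\big)^{\top}\toD\mathcal{N}_2(0,I_2)
 \qquad\text{and}\qquad
 Z^*(S_{\lambda})^2+Z^*(K_{\lambda})^2\toD\chi^2_2.
\]
\end{theorem}

The new proof occupies Sections~\ref{sec:proof.null} and~\ref{sec:proof.props}.

\begin{remark}
For the Laplace law, $(\nu,V_S,V_K)=(1-\gamma,\,1,\,\pi^2/3-3)$, where $\gamma$ is Euler's constant. Two features set this case apart in a proof by Taylor expansion: the location score $\sign(y)$ jumps at $0$, and the kurtosis summand $|y|\log|y|$ has an unbounded derivative there. Both functions are piecewise monotone with polynomial growth, which is all the regularity that our proof asks of them.
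\end{remark}

\subsection{Asymptotic distribution under local alternatives}

\begin{theorem}[{\citealp[Theorem~3.10]{DLO}}]\label{thm:local}
For every $\lambda\geq1$ and $\delta\in\R^2$, under $H_{1,n}$,
\[
 \begin{pmatrix}Z^*(S_{\lambda})\\ Z^*(K_{\lambda})\end{pmatrix}
 \toD\mathcal{N}_2\left(\begin{pmatrix}-2\delta_1V_S^{1/2}\\ -\delta_2V_K^{1/2}/\lambda\end{pmatrix},I_2\right).
\]
Hence $Z^*(S_{\lambda})^2+Z^*(K_{\lambda})^2$ converges to the $\chi^2_2$ law with noncentrality $4\delta_1^2V_S+\delta_2^2V_K/\lambda^2$.
\end{theorem}

The constants $4V_S$ and $V_K/\lambda^2$ are called $V_{1,\lambda}$ and $V_{2,\lambda}$ by \citet{DLO}, who obtain this result from Le Cam's first and third lemmas. A direct proof is given in Section~\ref{sec:proof.local}.

\section{Conclusion}\label{sec:conclusion}

The limit law of the $\lambda$-th power skewness and kurtosis follows from two exact identities, a few gamma moments and one monotonicity argument. No case distinction on $\lambda$ and no prior knowledge of the asymptotics of the estimators is required. The range $\lambda\geq1$ of the original theorem is exactly the range in which the location score is monotone, and we make no claim for $\lambda<1$.

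\appendix
\section{Proofs}\label{sec:proofs}

The statistics $S_{\lambda}$ and $K_{\lambda}$ are invariant under changes of location and scale, so we take $\mu=0$ and $\sigma=1$.

\subsection{Proof of Theorem~\ref{thm:null}}\label{sec:proof.null}

Set
\begin{equation}\label{eq:phi}
 \varphi_S:=s-\frac{\ip{s}{w}}{\ip{w}{w}}\,w,
 \qquad
 \varphi_K:=\frac{p\,(\log p-\nu-1)+1}{\lambda}.
\end{equation}
Let $\mathcal{H}$ be the linear span of the nondecreasing functions $\R\to\R$ of at most polynomial growth. It contains $1$, $w$, $s$ and $\varphi_S$. It also contains $p$ and $\varphi_K$. Indeed, both are monotone on each of the four closed intervals determined by the points $0$ and $\pm e^{\nu/\lambda}$, and the identity $h(y)=h(\min(y,z))+h(\max(y,z))-h(z)$, applied at these three points $z$ in turn, splits them into monotone pieces.

We use two propositions, proved in Section~\ref{sec:proof.props}.

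\begin{proposition}\label{prop:shift}
Under $H_0$, if $h\in\mathcal{H}$ and $\ip{h}{w}=0$, then
$\sqrt{n}\,\{M_n(h,\hat\mu)-M_n(h,0)\}\toP0$.
\end{proposition}

\begin{proposition}\label{prop:moments}
The functions $1$, $w$, $p-1$, $\varphi_S$, $\varphi_K$ are pairwise orthogonal. Moreover, $\ip{\varphi_S}{\varphi_S}=V_S>0$ and $\ip{\varphi_K}{\varphi_K}=V_K>0$.
\end{proposition}

Write $B:=\hat\sigma^{\lambda}=M_n(p,\hat\mu)$. Since $|Y_i|^{\lambda}=p(X_i-\hat\mu)/B$, Definition~\ref{def:SK} reads
\[
 B\,S_{\lambda}=M_n(s,\hat\mu),\qquad \lambda B\,K_{\lambda}=M_n(p\log p,\hat\mu)-B\log B.
\]
By \eqref{eq:likelihood} and \eqref{eq:phi}, these become the exact identities
\begin{equation}\label{eq:exact}
 B\,S_{\lambda}=M_n(\varphi_S,\hat\mu),
 \qquad
 B\Big(K_{\lambda}-\frac{\nu}{\lambda}\Big)=M_n(\varphi_K,\hat\mu)-\frac{B\log B-B+1}{\lambda}.
\end{equation}
By Proposition~\ref{prop:moments}, the functions $p-1$, $\varphi_S$ and $\varphi_K$ are centred and orthogonal to $w$, so Proposition~\ref{prop:shift} applies to each. For $p-1$, together with the central limit theorem, it gives $B-1=O_{\PP}(n^{-1/2})$. As $1-1/B\leq\log B\leq B-1$, it follows that
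\[
 0\leq B\log B-B+1\leq(B-1)^2=O_{\PP}(n^{-1}).
\]
For $\varphi_S$ and $\varphi_K$, it then turns \eqref{eq:exact} into
\begin{equation}\label{eq:linear}
 B\sqrt{n}\begin{pmatrix}S_{\lambda}\\ K_{\lambda}-\nu/\lambda\end{pmatrix}
 =\frac{1}{\sqrt{n}}\sum_{i=1}^n\begin{pmatrix}\varphi_S(X_i)\\ \varphi_K(X_i)\end{pmatrix}+o_{\PP}(1).
\end{equation}
The summands are i.i.d.\ and centred, with covariance matrix $\mathrm{diag}(V_S,V_K)$, and $B\toP1$. The central limit theorem and Slutsky's lemma give the Gaussian limit, and the $\chi^2_2$ limit follows by continuous mapping.\qed

\subsection{Proofs of Propositions~\ref{prop:shift} and~\ref{prop:moments}}\label{sec:proof.props}

\begin{proof}[\bf Proof of Proposition~\ref{prop:shift}]
Put $U_n:=\sqrt{n}\,\hat\mu$ and
\[
 D_n^h(u):=\sqrt{n}\,\{M_n(h,0)-M_n(h,u/\sqrt{n})\},\qquad u\in\R.
\]
We show that $D_n^h(U_n)-\ip{h}{w}U_n\toP0$ for every $h\in\mathcal{H}$. This claim is linear in $h$, so we may assume that $h$ is nondecreasing. Then $D_n^h$ is nondecreasing too.

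\medskip\noindent\emph{Step 1: a fixed shift.} Fix $u$ and let $t:=u/\sqrt{n}$. By dominated convergence,
\begin{align}
 \VV\,D_n^h(u)&\leq\int\{h(y)-h(y-t)\}^2g(y)\,dy\longrightarrow0,\label{eq:var}\\
 \EE\,D_n^h(u)&=\int h(y)\,\sqrt{n}\,\{g(y)-g(y+t)\}\,dy\longrightarrow\ip{h}{w}\,u.\label{eq:mean}
\end{align}
For \eqref{eq:var}, note that $h$ has polynomial growth and, being monotone, is continuous almost everywhere. For \eqref{eq:mean}, note that $g$ is continuous, with $g'=-wg$ and $|g'(y)|\leq Ce^{-|y|/2}$ for $y\neq0$, so that $\sqrt{n}\,|g(y)-g(y+t)|\leq C|u|e^{(|u|-|y|)/2}$. Chebyshev's inequality now gives
\begin{equation}\label{eq:fixed}
 D_n^h(u)\toP\ip{h}{w}\,u\qquad\text{for each }u\in\R.
\end{equation}

\medskip\noindent\emph{Step 2: $U_n$ is bounded in probability.} The function $w$ is nondecreasing because $\lambda\geq1$, and $D_n^w(U_n)=\sqrt{n}\,M_n(w,0)$ by \eqref{eq:likelihood}. For $L>0$, this quantity is at least $D_n^w(L)$ if $U_n>L$, and at most $D_n^w(-L)$ if $U_n<-L$. Hence, by \eqref{eq:fixed} with $h=w$,
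\[
 \limsup_{n\to\infty}\PP(|U_n|>L)\leq\limsup_{n\to\infty}\PP\big(|\sqrt{n}\,M_n(w,0)|\geq\tfrac12\ip{w}{w}L\big).
\]
The right-hand side tends to $0$ as $L\to\infty$, since $\sqrt{n}\,M_n(w,0)$ has mean $0$ and variance $\ip{w}{w}\in(0,\infty)$.

\medskip\noindent\emph{Step 3: the random shift.} Let $c:=\ip{h}{w}$ and let $L$ be a positive integer. On the event $\{|U_n|\leq L\}$, place $U_n$ between two consecutive multiples of $1/L$ in $[-L,L]$. Monotonicity of $D_n^h$ gives
\[
 |D_n^h(U_n)-c\,U_n|\leq\frac{|c|}{L}+\max_{j\in\mathbb{Z},\,|j|\leq L^2}\big|D_n^h(j/L)-c\,j/L\big|.
\]
This finite maximum tends to $0$ in probability by \eqref{eq:fixed}. Letting $n\to\infty$ and then $L\to\infty$, and using Step~2, proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:moments}]
The odd functions $w$ and $\varphi_S$ are orthogonal to the even functions $1$, $p-1$ and $\varphi_K$, and they are orthogonal to each other by \eqref{eq:phi}. For the rest, let $X$ have density $g$, and put $a:=1/\lambda$ and $Q:=|X|^{\lambda}$. Then $Q/\lambda\sim\mathrm{Gamma}(a,1)$, so
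\[
 m(r):=\EE[Q^r]=\frac{\lambda^r\,\Gamma(a+r)}{\Gamma(a)},\qquad r>-a.
\]
In particular $m(1)=1$, which says that $p-1$ is orthogonal to $1$, and $m(2)=1+\lambda$. Also,
\[
 \ip{\varphi_S}{\varphi_S}=\ip{s}{s}-\frac{\ip{s}{w}^2}{\ip{w}{w}}=m(2)-\frac{m(2-a)^2}{m(2-2a)}=V_S.
\]
Next, $\lambda\varphi_K(X)=QR+1$ with $R:=\log Q-\nu-1$. When the law of $Q$ is reweighted by $Q^r/m(r)$, the mean and variance of $\log Q$ are the first two derivatives of $\log m$ at $r$, namely $\log\lambda+\psi(a+r)$ and $\psi_1(a+r)$. Taking $r=1$ and $r=2$, and using \eqref{eq:recurrence}, we get
\begin{gather*}
 \EE[QR]=-1,\qquad \EE[Q^2R]=(1+\lambda)\cdot\frac{-a}{1+a}=-1,\\
 \EE[Q^2R^2]=(1+\lambda)\Big\{\psi_1(1+a)-\frac{1}{(1+a)^2}+\frac{a^2}{(1+a)^2}\Big\}=(1+\lambda)\psi_1(1+a)+1-\lambda.
\end{gather*}
The first line shows that $\varphi_K$ is orthogonal to $1$ and to $p$. The two lines together give
\[
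 \lambda^2\ip{\varphi_K}{\varphi_K}=\EE[(QR+1)^2]=(1+\lambda)\psi_1(1+a)-\lambda=\lambda^2V_K.
\]
Both variances are positive because neither $\varphi_S$ nor $\varphi_K$ vanishes almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:proof.local}

Write the density of the observations as $f_{\theta^{(n)}}=g+n^{-1/2}\Delta_n$. On a small closed ball around $\theta_0$ we have $|\rho_{\theta}|\leq1/2$ and $\theta_2\geq3/4$, so \eqref{eq:APD} gives $\|\nabla_{\theta}f_{\theta}(y)\|\leq Ce^{-\sqrt{|y|}}$ on that ball, for all $y$. By the mean value theorem,
\begin{equation}\label{eq:Delta}
 |\Delta_n(y)|\leq C'e^{-\sqrt{|y|}}\ \text{ for large } n,
 \qquad
 \Delta_n(y)\longrightarrow\ell(y)g(y),
\end{equation}
where $\ell:=\delta\cdot\nabla_{\theta}\log f_{\theta}|_{\theta=\theta_0}$. At $\theta_0$, the function $\rho_{\theta}$ vanishes and has gradient $(2\lambda,0)$. Thus $\ell=-2\delta_1s-\delta_2\lambda^{-2}p\log p+\text{constant}$. By \eqref{eq:phi}, $\ell$ differs from $-2\delta_1\varphi_S-(\delta_2/\lambda)\varphi_K$ by a linear combination of $1$, $w$ and $p-1$, so Proposition~\ref{prop:moments} gives
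\begin{equation}\label{eq:drift}
 \ip{\varphi_S}{\ell}=-2\delta_1V_S,\qquad \ip{\varphi_K}{\ell}=-\delta_2V_K/\lambda.
\end{equation}

Let $h$ be a nonzero linear combination of $w$, $p-1$, $\varphi_S$ and $\varphi_K$. Under $H_{1,n}$, by \eqref{eq:Delta} and dominated convergence, $\sqrt{n}\,M_n(h,0)$ has mean $\int h\Delta_n\to\ip{h}{\ell}$ and variance tending to $\ip{h}{h}>0$, while $\EE|h(X_1)|^3$ stays bounded. Lyapunov's central limit theorem yields
\begin{equation}\label{eq:Lyapunov}
 \sqrt{n}\,M_n(h,0)\toD\mathcal{N}\big(\ip{h}{\ell},\ip{h}{h}\big).
\end{equation}

Proposition~\ref{prop:shift} remains true under $H_{1,n}$. In Step~1 of its proof, the bound in \eqref{eq:var} and the mean in \eqref{eq:mean} acquire the additional terms
\[
 n^{-1/2}\int\{h(y)-h(y-t)\}^2\Delta_n(y)\,dy
 \qquad\text{and}\qquad
 \int\{h(y)-h(y-t)\}\Delta_n(y)\,dy,
\]
respectively. Both tend to $0$ by \eqref{eq:Delta} and dominated convergence, so \eqref{eq:fixed} holds. Beyond \eqref{eq:likelihood} and \eqref{eq:fixed}, Step~2 needs only $\sqrt{n}\,M_n(w,0)=O_{\PP}(1)$, which follows from \eqref{eq:Lyapunov}. Step~3 is unchanged.

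Proposition~\ref{prop:shift} and \eqref{eq:Lyapunov} with $h=p-1$ again give $B-1=O_{\PP}(n^{-1/2})$, so the identities \eqref{eq:exact} lead to \eqref{eq:linear} as before. By \eqref{eq:Lyapunov} and the Cram\'er--Wold device, the right-hand side of \eqref{eq:linear} converges to the Gaussian law with means \eqref{eq:drift} and covariance matrix $\mathrm{diag}(V_S,V_K)$. Dividing its coordinates by $BV_S^{1/2}$ and $BV_K^{1/2}$ proves the theorem.\qed

\end{document}
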